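# Learning Multivariate Quantile Functions without Quantile Crossing: Minimax Regret for Distribution-free Sample Path Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

A multivariate quantile function is the gradient of a convex potential. It never crosses, and it turns uniform noise into whole sample paths. We study how fast such functions can be learned under the optimal transport extension of the continuous ranked probability score, when the data are an arbitrary bounded sequence. The benchmark is the infinite-dimensional class of all non-crossing output layers that are linear in $p$ features and whose potential couples at most $r$ quantile levels at a time. We propose Perturbed Quantile Functions (PQF), a non-crossing forecaster defined by convex programs. For pairwise interactions, its regret over $T$ rounds is $O(p\log^2T)$ at every forecast horizon. For $r\ge3$, it is $O(p^{2/r}T^{1-2/r})$, with an extra factor $(\log T)^{1/3}$ only when $r=3$. Lower bounds show that these rates are minimax apart from that factor, and that empirical risk minimization can suffer regret $\Omega(\sqrt T)$. No density, smoothness, stationarity, mixing or correct specification is assumed. When the model is correct, the bounds give Wasserstein rates for the conditional law of the path.

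## 1 INTRODUCTION

Many decisions depend on the joint behavior of a time series over a horizon, such as the total demand during a lead time. Quantile forecasters avoid the choice of a likelihood, but they are usually trained one time step at a time. Park et al. (2022) build output layers that return a whole quantile function without crossing. They train these layers with the continuous ranked probability score (CRPS) and use them to generate sample paths. Their loss sees only the marginals, however, so it cannot teach the model how the steps of a path depend on each other. They leave a multivariate version and its theory open.

The multivariate model and loss are available from optimal transport (Carlier et al., 2016). What has been missing is a learning theory that is as distribution-free as the method. Uniform convergence gives error $T^{-1/2}$ at best. The known faster rates require independent data and regular transport maps. This excludes atoms, gaps in the support and serial dependence, all of which are common in forecasting.

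In this paper, we show that these assumptions can be dropped. We introduce PQF (in Section 3) and bound its regret on every bounded sequence (in Section 4.1). We then prove lower bounds (in Section 4.2) and derive generalization and Wasserstein errors (in Section 4.3). Table 1 summarizes the results.

| Interaction order | PQF, any sequence | Lower bound, any forecaster |
|---|---|---|
| $r=2$ | $p\log^2T$ | $p\log^2(T/p)$ |
| $r=3$ | $p^{2/3}(T\log T)^{1/3}$ | $p^{2/3}T^{1/3}$ |
| $r\ge4$ | $p^{2/r}T^{1-2/r}$ | $p^{2/r}T^{1-2/r}$ |

*Table 1: Cumulative regret for a fixed horizon and interaction structure.*

Three conclusions follow. First, the exponent depends on the interaction order, and not on the horizon or the number of knots. In particular, nonparametric pairwise dependence can be learned at a nearly parametric rate. Second, the lower bounds use well-specified independent data, so adversarial sequences are essentially no harder. Third, for $r\le3$, these rates cannot be reached by fitting the output layer and predicting with it.

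### 1.1 Related Works

**Multivariate Quantile Forecasters.** Carlier et al. (2016, 2017) introduce vector quantile regression, whose dual objective is the loss used here. Rosenberg et al. (2023) develop scalable nonlinear versions, and Kato and Wang (2026) study an entropic version. Kan et al. (2022) forecast paths with gradients of convex networks, trained by the energy score or by likelihood. To our knowledge, no earlier work gives minimax regret for vector quantile regression with a multivariate response, or rates faster than $T^{-1/2}$ for it without regularity and specification assumptions.

**Rates for Transport Maps.** Hütter and Rigollet (2021), Manole et al. (2024) and Divol et al. (2025) obtain fast rates from independent samples, without covariates, under smoothness and strong convexity conditions on the potentials. Delalande and Mérigot (2023) and Carlier et al. (2024) prove stability estimates for irregular targets, which lead to slower rates. Our exponents are those of random matching (Ajtai et al., 1984), although our data need not be random.

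**Theoretical Analysis of Probabilistic Forecasting.** Park et al. (2022) and Dombry and Zaoui (2024) give generalization bounds of square-root type for the CRPS. Kunkel et al. (2026) develop minimax theory for distributional regression under multivariate scoring rules such as the energy score. For scalar outcomes, V'yugin and Trunov (2019) aggregate finitely many experts under the CRPS, and Berrisch and Ziel (2023) aggregate them level by level.

**Proof Techniques.** PQF belongs to the family of perturbed-leader and random-playout methods (Kalai and Vempala, 2005; Rakhlin et al., 2012; Abernethy et al., 2014). We use the log-determinant argument of online least squares (Azoury and Warmuth, 2001; Vovk, 2001) and volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023). We also use the Fourier and negative Sobolev approach to matching (Ambrosio et al., 2019; Bobkov and Ledoux, 2021). The new step is to hide a random quantile level inside the perturbation, so that one round costs a *squared* matching distance.

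## 2 PRELIMINARIES

A path is a vector $z\in\mathbb R^d$. For one series with horizon $\tau$, we have $d=\tau$. Our only assumption on the targets is the following.

**Assumption 1.** All paths lie in $\mathcal Z=[-D,D]^d$.

### 2.1 Multivariate Quantile Functions

We use centered quantile levels $u\in\Omega=[-\frac12,\frac12]^d$, and let $U$ be uniform on $\Omega$. Let $\mathcal P$ be the set of continuous convex functions $\varphi$ on $\Omega$ with $\nabla\varphi\in\mathcal Z$ almost everywhere and $\int_\Omega\varphi=0$.

By Brenier (1991), every law $P$ on $\mathcal Z$ is the law of $\nabla\varphi(U)$ for exactly one $\varphi\in\mathcal P$. We call $\varphi$ its potential and $q=\nabla\varphi$ its quantile function. Convexity gives $\langle q(u)-q(u'),u-u'\rangle\ge0$, so quantiles do not cross.

**Multivariate CRPS.** The loss is Kantorovich's semi-dual objective:

$$L(\varphi,z)=\max_{u\in\Omega}\{\langle u,z\rangle-\varphi(u)\}+\int_\Omega\varphi .\tag{1}$$

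It is jointly convex, ignores additive constants in $\varphi$, and lies in $[0,dD]$ on $\mathcal P\times\mathcal Z$. For $d=1$, index $q$ by $\alpha=u+\frac12$. Integration by parts gives

$$L(\varphi,z)=\int_0^1\rho_\alpha(z-q(\alpha))\,d\alpha=\tfrac12\mathrm{CRPS},\qquad\rho_\alpha(s)=s(\alpha-\mathbf 1\{s<0\}).$$

For a separable potential $\sum_i\varphi_i(u_i)$, the loss is half the sum of the marginal CRPS values. Up to scale, this is the objective of Park et al. (2022).

By Kantorovich duality,

$$H(P):=\min_\varphi\mathbb E_PL(\varphi,Z)=\max_{\text{couplings}}\mathbb E\langle U,Z\rangle ,\tag{2}$$

and the potential of $P$ attains the minimum. The excess loss controls the entire joint law.

**Lemma 1.** *Let $P$ be a law on $\mathcal Z$, and let $P'$ have potential $\varphi\in\mathcal P$. Then*
$$W_1(P,P')^2\le4dD\,[\mathbb E_PL(\varphi,Z)-H(P)].$$

An inequality of this type, with $W_2^6$ on the left, appears in Carlier et al. (2024).

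### 2.2 Quantile Regression in Path Forecasting

Fix $2\le r\le d$. Let $\mathcal A$ be a family of $n$ subsets of $\{1,\dots,d\}$, each of size $r$, that covers all coordinates. Thus $d\le rn$. Define

$$\mathcal P_{\mathcal A}=\Big\{\varphi\in\mathcal P:\ \varphi(u)=\sum_{A\in\mathcal A}\varphi_A(u_A)\text{ for some continuous }\varphi_A\Big\}.$$

The components need not be convex or smooth. For example, $\mathcal A$ may consist of the adjacent pairs of time steps, or of all pairs. The choice $r=d$, $n=1$ allows every law on $\mathcal Z$.

Features lie in a known compact set $\mathcal X\subset\mathbb R^p$, which we may assume spans $\mathbb R^p$. They can be lagged targets, covariates or the hidden state of an encoder. The benchmark is the class of all valid linear output layers:

$$\mathcal B=\{b:\Omega\to\mathbb R^p\ :\ x^\top b\in\mathcal P_{\mathcal A}\text{ for all }x\in\mathcal X\}.$$

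It includes layers that add up any number of convex increments in the variables $u_A$, with non-negative weights linear in $x$, as long as the outputs stay in $\mathcal Z$.

In round $t=1,\dots,T$, the forecaster sees $x_t$, issues $\hat\varphi_t\in\mathcal P$, and then sees $z_t$. Its regret is

$$R_T=\sum_{t=1}^TL(\hat\varphi_t,z_t)-\inf_{b\in\mathcal B}\mathcal L_T(b),\qquad\mathcal L_t(b)=\sum_{s\le t}L(x_s^\top b,z_s).$$

If forecast windows overlap, so that $z_t$ arrives $\tau$ rounds later, one runs $\tau$ copies in rotation and adds their bounds.

Below, $a\lesssim b$ means $a\le C_rb$ for a constant depending only on $r$.

## 3 PERTURBED QUANTILE FUNCTIONS (PQF)

PQF perturbs the empirical loss by Gaussian noise on the Fourier coefficients of the output layer. It then converts the expected optimal value into a quantile function.

### 3.1 Fourier Coordinates on Quantile Levels

Let $\mathbb T=(\mathbb R/2\mathbb Z)^d$, with its uniform probability measure. Represent its points in $[-1,1)^d$, and fold it onto $\Omega$ by

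$$[v]=(|v_i|-\tfrac12)_{i\le d}.$$

Folding preserves uniformity. The functions $e_k(v)=\cos(\pi k\cdot v)+\sin(\pi k\cdot v)$, $k\in\mathbb Z^d$, form an orthonormal basis. Write $\varphi_k=\int_{\mathbb T}\varphi([v])e_k(v)\,dv$.

For an integer $M\ge1$, set

$$\mathcal K=\{k\ne0:\ |k|_\infty\le M,\ \operatorname{supp}k\subseteq A\text{ for some }A\in\mathcal A\},\qquad\zeta(v)=(e_k(v))_{k\in\mathcal K}.$$

Let $\xi\in\mathbb T$ have independent coordinates with a Jackson kernel density. This is an even trigonometric polynomial of degree at most $M$, with $\mathbb E\xi_i^2\le C/M^2$. Put

$$c(\varphi)=\big(\varphi_k\,\mathbb E\cos(\pi k\cdot\xi)\big)_{k\in\mathcal K}.$$

If $\varphi\in\mathcal P_{\mathcal A}$, smoothing by $\xi$ leaves no frequency outside $\mathcal K$. Hence

$$\mathbb E_\xi\,\varphi([v+\xi])=\langle c(\varphi),\zeta(v)\rangle .\tag{3}$$

Applying $c$ to each coordinate of $b$ defines $c(b)\in(\mathbb R^p)^{\mathcal K}$.

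### 3.2 Perturbation

Choose $x^{(1)},\dots,x^{(2p)}\in\mathcal X$, with repetitions allowed, to maximize the determinant of $V=\sum_ix^{(i)}x^{(i)\top}$. Then

$$x^\top V^{-1}x\le1\quad\text{for all }x\in\mathcal X.\tag{4}$$

Indeed, adding $x$ multiplies the determinant by $1+x^\top V^{-1}x$. The leverages of the resulting $2p+1$ points sum to $p$. Some point can therefore be removed at a loss of at most a factor two, and maximality gives (4).

Define

$$\omega(k)=\frac1{1+|k|^2},\qquad\omega_0=\frac1{1+rM^2},\qquad\sigma=\sum_{k\in\{-M,\dots,M\}^r}\omega(k),\qquad\ell=\log(2nT).$$

Here $\sigma$ has order $\log(2M)$ for $r=2$, and order $M^{r-2}$ for $r\ge3$. The parameters are as follows, with $C_0$ a large constant depending on $r$.

| | $M$ | $\Lambda$ | $\lambda_k$ | $\gamma$ |
|---|---|---|---|---|
| $r=2$ | $\lceil\sqrt T\rceil$ | $C_0n^2\sigma\ell$ | $\Lambda/\omega(k)$ | $1/8$ |
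| $r=3$ | $\lfloor(T/(np\sqrt\ell))^{1/3}\rfloor$ | $C_0n^2\sigma\ell$ | $\Lambda/\omega(k)$ | $1/8$ |
| $r\ge4$ | $\lfloor(T/(p\sqrt n))^{1/r}\rfloor$ | $4n\sigma$ | $\Lambda/\sqrt{\omega_0\omega(k)}$ | $0$ |

In all cases, $\Lambda\ge4n\sigma$ and $\lambda_k\ge\Lambda/\omega(k)$. If the table gives $M=0$, the forecaster may predict arbitrarily.

The perturbation $G_t=(G_{t,k})_{k\in\mathcal K}$ has independent components

$$G_{t,k}\sim N(0,V_{t,k}),\qquad V_{t,k}=\lambda_kV+\gamma\sum_{s\le t}x_sx_s^\top .$$

### 3.3 Forecasting with PQF

After seeing $x_t$, form for each candidate path $z$ the value

$$\Psi_t(z)=\mathbb E\inf_{b\in\mathcal B}\big\{\mathcal L_{t-1}(b)+L(x_t^\top b,z)+\langle G_t,c(b)\rangle\big\}.$$

Up to an additive constant, the forecast is

$$\hat\varphi_t(u)=\max_{z\in\mathcal Z}\{\langle u,z\rangle-\Psi_t(z)\}.\tag{5}$$

It is a maximum of affine functions with slopes in $\mathcal Z$, so its quantiles never cross. It is deterministic, and it need not belong to the benchmark class.

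**Sample Path Generation.** Draw $u$ uniformly from $\Omega$ and return the maximizer in (5). The function $\Psi_t$ is convex, because it is an average of partial minima of jointly convex functions. Thus the maximization in (5) and the minimization over $b$ are both convex programs.

## 4 REGRET AND GENERALIZATION ERRORS

The problem and the forecaster are homogeneous in $D$. We take $D=1$ in the remaining lemmas and in all proofs.

### 4.1 Regret Upper Bound

For the next two lemmas, fix weights with $0<h_k=h_{-k}\le\omega(k)/\Lambda$. Let $g\in\mathbb R^{\mathcal K}$ have independent $N(0,1/h_k)$ entries, let $g'\sim N(0,I)$, and let $v$ be uniform on $\mathbb T$. These three and $\xi$ are independent.

The first lemma says that one random level supplies as much noise as a Gaussian increment.

**Lemma 2.** *For every convex function $f:\mathbb R^{\mathcal K}\to\mathbb R$ with Lipschitz constant at most $d$,*
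$$\mathbb Ef(g+\sqrt\gamma\,g')\le\mathbb Ef(g+\zeta(v))+1/T .$$

The second says that the existing noise hides this level well.

**Lemma 3.** *There is a random $u\in\mathbb T$, generated from $(g,v)$, that is uniform and independent of $g+\zeta(v)$. For every measurable $z:\mathbb T\to\mathcal Z$, it satisfies*
$$\mathbb E\big\langle[u]-[v+\xi],\,z(u)\big\rangle\le6\sum_{k\in\mathcal K}h_k\omega(k)+\frac{Cd}{M^2}.$$

The third bounds the price of the initial noise. This is where the absence of crossing in the benchmark matters.

**Lemma 4.**
$$\mathbb E\sup_{b\in\mathcal B}\langle G_0,c(b)\rangle\lesssim\begin{cases}pn^2\ell^2,&r=2,\\ pn^2M\sqrt\ell,&r=3,\\ pn^{3/2}M^{r-2},&r\ge4.\end{cases}$$

**Theorem 1.** *On every sequence $(x_t,z_t)\in\mathcal X\times\mathcal Z$, PQF has $R_T\le\bar R_T$, where*
$$\bar R_T=C_rD\cdot\begin{cases}n^2p\log^2(2nT),&r=2,\\[2pt] nT\big(np\sqrt{\log(2nT)}/T\big)^{2/3},&r=3,\\[2pt] nT\big(p\sqrt n/T\big)^{2/r},&r\ge4.\end{cases}$$

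The bound has three sources: the initial noise, the smoothing error $dT/M^2$, and the cost of matching hidden levels. For $r=2$, frequency $k$ behaves like a $p$-dimensional least squares problem with regret $p\log T$, discounted by $\omega(k)$. Summing $\omega(k)$ over a two-dimensional lattice gives the second logarithm.

**Remark.** The loss (1) is neither smooth nor strongly convex, and the function $z(\cdot)$ in Lemma 3 may be discontinuous. The cost is still quadratic in the displacement between $u$ and $v$. That displacement is symmetric and independent of $u$, so its first-order effect cancels except near the faces of $\Omega$. This is why no regularity of the data is needed.

### 4.2 Regret Lower Bounds

**Theorem 2.** *Let $\mathcal X$ be the standard basis of $\mathbb R^p$, and let $T\ge m_0p$ for a sufficiently large absolute constant $m_0$. For every $\mathcal A$ and every possibly randomized forecaster, some sequence gives*
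$$\mathbb ER_T\ge c_rD\cdot\begin{cases}p\log^2(T/p),&r=2,\\ p^{2/r}T^{1-2/r},&r\ge3.\end{cases}$$

For fixed $\mathcal A$ and the worst feature set, Theorems 1 and 2 determine the minimax regret up to constants for $r\ge4$. They also do so for $r=2$ when $T\ge p^2$.

**Theorem 3.** *There is a set $\mathcal X\subset\mathbb R^2$ with the following property, for every $\mathcal A$. Any method that chooses $b_t\in\mathcal B$ from the first $t-1$ rounds and predicts $x_t^\top b_t$ has $\mathbb ER_T\ge D\sqrt T/40$ for some i.i.d. data.*

Theorem 3 covers empirical risk minimization, with or without regularization, and online gradient descent over the output layer.

### 4.3 Generalization Errors

**Corollary 1.**

*(a) Let $(x_i,z_i)_{i\le m}$ and $(X,Z)$ be i.i.d. from any law on $\mathcal X\times\mathcal Z$. Run PQF with $T=m$. Let $\bar\varphi_x$ be the average over rounds of the forecasts it would issue on feature $x$. Then $\bar\varphi_x$ is non-crossing and*
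$$\mathbb EL(\bar\varphi_X,Z)-\inf_{b\in\mathcal B}\mathbb EL(X^\top b,Z)\le\bar R_m/m .$$

*(b) Let $(x_t,z_t)$ be any stochastic process in $\mathcal X\times\mathcal Z$. Suppose that the law $P_t$ of $z_t$, given $x_t$ and the past, has potential $x_t^\top b^*$ for a fixed $b^*\in\mathcal B$. Then the laws $\hat P_t$ forecast by PQF satisfy*
$$\frac1T\sum_{t=1}^T\mathbb E\,W_1(P_t,\hat P_t)^2\le4dD\,\bar R_T/T .$$

For pairwise potentials, part (b) learns the conditional law of the whole path at the Wasserstein rate $\sqrt{p/T}\log T$. The constant is polynomial in the horizon.

## 5 DISCUSSION

We have shown that non-crossing multivariate quantile functions can be learned from arbitrary bounded sequences at essentially the best regret available for independent data. Several questions remain. A gap of $(\log T)^{1/3}$ is left at $r=3$, and we have not determined the optimal dependence on $n$. The theory concerns the output layer and does not cover training the encoder. Finally, PQF involves Gaussian integration and optimization over an infinite-dimensional convex set. We have not analyzed its running time or tested a discretization.

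---

# Supplementary Material

## A Proofs of the Regret Upper Bound

Partition $\mathcal K$ into $n$ sets $\mathcal K_A$, each closed under $k\mapsto-k$, such that the frequencies in $\mathcal K_A$ are supported in $A$.

The function $\omega$ is even in each coordinate and decreases in its absolute value. Its sum over a translated box is therefore largest when the box is centered. This gives

$$\sum_{l\in\mathcal K}\omega(k+l)\le n\sigma\quad\text{for every }k\in\mathbb Z^d.\tag{6}$$

For Lemmas 2 and 3, put $\eta=\sum_kh_k\le n\sigma/\Lambda\le1$. For $y\in\mathbb R^{\mathcal K}$, define the field

$$X_y(v)=\sum_kh_ky_ke_k(v).$$

We have $\mathbb E\zeta(v)=0$ and $\mathbb E\zeta(v)\zeta(v)^\top=I$. Since $h_k=h_{-k}$,

$$\sum_kh_ke_k(v)e_k(v')=\sum_kh_k\exp(i\pi k\cdot(v-v')).\tag{7}$$

In particular, $\sum_kh_ke_k(v)^2=\eta$. So, for fixed $v$, the density of $g+s\zeta(v)$ relative to that of $g$ is

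$$y\mapsto\exp\big(sX_y(v)-s^2\eta/2\big).\tag{8}$$

### A.1 Proof of Lemma 2

For $\gamma=0$, the claim is Jensen's inequality. Let $\gamma=1/8$. By mollification, we may assume that $f$ is smooth with bounded Hessian. Its Laplacian $\Delta f$ is non-negative.

Let $\nu_s$ be the density of $g+\sqrt s\,g'$, and let $E=\{y:\|X_y\|_\infty\le1\}$.

*Gain from the random level.* Use Taylor's formula and $\mathbb E\zeta=0$. Then restrict the non-negative integrand to $E$, apply (8), and average over $v$:

$$\mathbb Ef(g+\zeta)-\mathbb Ef(g)=\int_0^1(1-s)\,\mathbb E\big[\zeta^\top\nabla^2f(g+s\zeta)\zeta\big]ds\ \ge\ \tfrac12e^{-3/2}\int_E\Delta f\,\nu_0 .$$

*Cost of the Gaussian increment.* The heat equation gives

$$\mathbb Ef(g+\sqrt\gamma g')-\mathbb Ef(g)=\frac12\int_0^\gamma\int\Delta f\,\nu_s\,ds .\tag{9}$$

On $E$ we have $\sum_kh_k^2y_k^2=\|X_y\|_2^2\le1$. Hence, on $E$,

$$\nu_s(y)/\nu_0(y)\le\exp\Big(\frac s2\sum_kh_k^2y_k^2\Big)\le e^{\gamma/2}.$$

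Since $\gamma e^{\gamma/2}<e^{-3/2}$, the part of (9) coming from $E$ is at most the gain.

*The complement of $E$.* Let $\chi(y)$ be $2\|X_y\|_\infty-1$ clipped to $[0,1]$. Then $\chi\ge\mathbf 1_{E^c}$, and $\chi$ has Lipschitz constant at most $2(\sum_kh_k^2)^{1/2}\le2$. Let $\delta_s$ be the probability under $\nu_s$ that $\|X_y\|_\infty\ge\frac12$.

We have $\int|\nabla\log\nu_s|^2\nu_s\le\eta\le1$. Integration by parts and Cauchy–Schwarz give

$$\int_{E^c}\Delta f\,\nu_s\le-\int\langle\nabla f,\nabla\chi+\chi\nabla\log\nu_s\rangle\,\nu_s\le3d\sqrt{\delta_s}.$$

To bound $\delta_s$, split $X_y$ into $n$ fields according to the sets $\mathcal K_A$. Each is a trigonometric polynomial in $r$ variables, of degree at most $M$ in each. Under $\nu_s$, its values are centered Gaussians of variance at most $2\sigma/\Lambda$. By Bernstein's derivative inequality, its sup norm is at most twice its maximum on a uniform grid of $(7rM)^r$ points. A union bound gives

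$$\delta_s\le2n(7rM)^r\exp\big(-\Lambda/(64n^2\sigma)\big)\le(dT)^{-2}$$

for $C_0$ large enough, because $M\le T$ and $d\le rn$. So $E^c$ contributes at most $1/T$ to (9). ∎

### A.2 Proof of Lemma 3

*The coupling.* Let $y=g+\zeta(v)$. By (8), the conditional density of $v$ given $y$ is $w_y/\bar w_y$, where

$$w_y=\exp(X_y-\eta/2),\qquad\bar w_y=\int_{\mathbb T}w_y .$$

Given $y$, couple $v$ to a uniform $u$ by the optimal plan for squared torus distance. This plan is unique (McCann, 2001), and hence continuous in $y$. Since $u$ is uniform given $y$, it is independent of $y$.

Translating $v$ rotates $\zeta(v)$ within each plane indexed by $\{k,-k\}$. Negating $v$ swaps the two coordinates of each plane. Both operations preserve the law of $g$. By uniqueness of the plan, the law of $(u,v)$ is therefore invariant under simultaneous translation and simultaneous negation. It follows that $v-u$ is symmetric and independent of $u$.

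*The matching cost.* We use the inequality of Peyre (2018): a probability density $\rho$ on $\mathbb T$ with complex Fourier coefficients $\hat\rho(j)$ satisfies

$$W_2(\rho,1)^2\le4\sum_{j\ne0}\frac{|\hat\rho(j)|^2}{\pi^2|j|^2}.$$

The law of $y$ has density $\bar w$ relative to the law of $g$. Also, $\bar w\ge e^{-1/2}$ by Jensen's inequality, since $\int X_y=0$. Thus

$$\mathbb E|v-u|^2\le\frac{8\sqrt e}{\pi^2}\sum_{j\ne0}\omega(j)\,\mathbb E|\hat w_g(j)|^2 .$$

The covariance of $X_g$ is (7), so $\mathbb E\,w_g(v)w_g(v')$ is the exponential of (7). Expanding the exponential gives, for $j\ne0$,

$$\mathbb E|\hat w_g(j)|^2=\sum_{m\ge1}\frac{h^{*m}(j)}{m!},$$

where $h$ is extended by zero and $*$ is convolution on $\mathbb Z^d$.

From $|k|^2\le2|l|^2+2|k+l|^2$ we get $\omega(l)\omega(k+l)\le2\omega(k)\big(\omega(l)+\omega(k+l)\big)$. With (6) and $h_l\le\omega(l)/\Lambda$, this yields

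$$\sum_lh_l\,\omega(k+l)\le\frac{4n\sigma}\Lambda\,\omega(k)\le\omega(k)\quad\text{for all }k\in\mathbb Z^d.$$

By induction, $\sum_jh^{*m}(j)\omega(j)\le\sum_kh_k\omega(k)$ for all $m\ge1$. Since $8\sqrt e\,(e-1)/\pi^2<3$,

$$\mathbb E|v-u|^2\le3\sum_kh_k\omega(k).\tag{10}$$

*Cancellation.* The displacement $S=v-u+\xi$ is symmetric and independent of $u$. Hence

$$\mathbb E\big\langle[u]-[u+S],z(u)\big\rangle=\tfrac12\mathbb E\big\langle2[u]-[u+S]-[u-S],\,z(u)\big\rangle .$$

Each coordinate of the folding map is a triangle wave. Its second derivative has total mass $4$ on a period of length $2$. Its second difference with step $s$ therefore has mean absolute value at most $2s^2$.

As $|z(u)|_\infty\le1$, the last display is at most $\mathbb E|S|^2\le2\mathbb E|v-u|^2+2\mathbb E|\xi|^2$. Now apply (10). ∎

### A.3 Proof of Lemma 4

Represent $G_{0,k}=\sqrt{\lambda_k}\sum_{i\le2p}g_{i,k}x^{(i)}$ with independent standard Gaussians. Each $x^{(i)\top}b$ belongs to $\mathcal P$.

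For $k\in\mathcal K_A$, the coefficient $\varphi_k$ is unchanged if we average $\varphi$ over the coordinates outside $A$. This average belongs to $\mathcal P^{(r)}$, the class $\mathcal P$ in dimension $r$.

Set $a=2$ for $r\le3$ and $a=1$ for $r\ge4$. Then

$$\mathbb E\sup_b\langle G_0,c(b)\rangle\lesssim pn\sqrt\Lambda\,M^{1-a/2}\max_AW_A,\qquad W_A=\mathbb E\sup_{\varphi\in\mathcal P^{(r)}}\sum_{k\in\mathcal K_A}\omega(k)^{-a/4}g_{1,k}\,c(\varphi)_k .$$

Let $f$ be a difference of two members of $\mathcal P^{(r)}$, with $\|f\|_\infty=\varepsilon\lesssim1$. On each line parallel to an axis, the derivative of $f$ is bounded by $2$ and has total variation at most $4$. Integration by parts gives $\int|\nabla f|^2\le8r\varepsilon$. By Parseval's identity and Hölder's inequality,

$$\sum_k\omega(k)^{-a/2}f_k^2\le\Big(\sum_kf_k^2\Big)^{1-a/2}\Big(\sum_k\omega(k)^{-1}f_k^2\Big)^{a/2}\lesssim\varepsilon^{2-a/2}.\tag{11}$$

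By Bronshtein (1976), $\mathcal P^{(r)}$ has sup-norm $\varepsilon$-nets of log-cardinality $\lesssim\varepsilon^{-r/2}$. Chain through the nets with $\varepsilon=4^{-j}$, for $0\le j\le J=\lceil\log_2M\rceil$.

By (11) and the Gaussian maximal inequality, level $j$ contributes $\lesssim2^{jr/2}2^{-j(2-a/2)}$. By Cauchy–Schwarz and $|\mathcal K_A|\le(2M+1)^r$, the final remainder obeys the same bound with $j=J$. Thus

$$W_A\lesssim\sum_{j=0}^J2^{j(r+a-4)/2}.$$

This is $\lesssim\log(2M)$ for $r=2$, $\lesssim\sqrt M$ for $r=3$, and $\lesssim M^{(r-3)/2}$ for $r\ge4$. Substituting $\Lambda$ proves the lemma. ∎

### A.4 Proof of Theorem 1

If $M=0$, the claim follows from $R_T\le dT\le rnT$. Assume $M\ge1$, and define

$$\Phi_t=\mathbb E\inf_{b\in\mathcal B}\{\mathcal L_t(b)+\langle G_t,c(b)\rangle\}.$$

Then $\Phi_t=\Psi_t(z_t)$ for $t\ge1$. The data are fixed, and all expectations are over auxiliary randomness.

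*One round.* Take $\hat\varphi_t$ exactly as in (5). Since $\langle u,z\rangle-\hat\varphi_t(u)\le\Psi_t(z)$ for all $u\in\Omega$ and $z\in\mathcal Z$,

$$L(\hat\varphi_t,z_t)\le\Phi_t+\int_\Omega\hat\varphi_t .\tag{12}$$

Write $x=x_t$ and $h_k=h_{t,k}=x^\top V_{t-1,k}^{-1}x$. By (4), $h_k\le1/\lambda_k\le\omega(k)/\Lambda$.

Suppose first that $x\ne0$. The matrix $V_{t-1,k}-xx^\top/h_k$ is positive semidefinite. We can therefore represent

$$G_{t-1}=G^\perp+x\otimes g,\qquad G_t=G^\perp+x\otimes(g+\sqrt\gamma g'),$$

with $G^\perp$ independent of the variables in Lemmas 2 and 3. Put $Y=G_{t-1}+x\otimes\zeta(v)$ and

$$F(G,z)=\inf_{b\in\mathcal B}\{\mathcal L_{t-1}(b)+L(x^\top b,z)+\langle G,c(b)\rangle\}.$$

The function $y\mapsto-\mathbb EF(G^\perp+x\otimes y,z)$ is convex. It is $d$-Lipschitz, because $|c(\varphi)|\le\|\varphi\|_2\le d$ on $\mathcal P$. Lemma 2 gives

$$\Psi_t(z)\ge\mathbb EF(Y,z)-1/T\quad\text{for every }z\in\mathcal Z.\tag{13}$$

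Next, bound the maximum in (1) from below by its average at the level $[v+\xi]$. By (3), every $\varphi\in\mathcal P_{\mathcal A}$ satisfies

$$L(\varphi,z)+\langle c(\varphi),\zeta(v)\rangle\ge\mathbb E_\xi\langle[v+\xi],z\rangle .$$

Applying this with $\varphi=x^\top b$ gives, for every realization and every $z$,

$$F(Y,z)\ge\inf_b\{\mathcal L_{t-1}(b)+\langle G_{t-1},c(b)\rangle\}+\mathbb E_\xi\langle[v+\xi],z\rangle .\tag{14}$$

Let $u$ be given by Lemma 3. It is independent of $(G^\perp,g+\zeta(v))$, and hence of $Y$. Let $z(u)$ be a measurable maximizer in (5) at the level $[u]$. By this independence, we may substitute $z(u)$ into (13) and average. With (14), we obtain

$$\int_\Omega\hat\varphi_t=\mathbb E\big[\langle[u],z(u)\rangle-\Psi_t(z(u))\big]\le-\Phi_{t-1}+\mathbb E\big\langle[u]-[v+\xi],z(u)\big\rangle+\frac1T .$$

Lemma 3 and (12) now yield

$$L(\hat\varphi_t,z_t)\le\Phi_t-\Phi_{t-1}+6\sum_kh_{t,k}\omega(k)+\frac{Cd}{M^2}+\frac1T .\tag{15}$$

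If $x=0$, then $Y=G_{t-1}$ has the law of $G_t$ and is independent of $v$. The same argument applies with $u=v$, using only the cancellation step of Lemma 3.

*Summation.* Since $G_T$ is centered, $\Phi_T\le\inf_b\mathcal L_T(b)$. By symmetry, $-\Phi_0=\mathbb E\sup_b\langle G_0,c(b)\rangle$. Summing (15) gives

$$R_T\lesssim\mathbb E\sup_b\langle G_0,c(b)\rangle+\underbrace{\sum_{k\in\mathcal K}\omega(k)\sum_th_{t,k}}_{=:\,\mathcal M}+\frac{nT}{M^2}+1 .\tag{16}$$

When $\gamma=1/8$, we have $\log\det V_{t,k}-\log\det V_{t-1,k}=\log(1+\gamma h_{t,k})\ge h_{t,k}/16$. By (4) and the arithmetic–geometric mean inequality,

$$\sum_th_{t,k}\le16p\log\Big(1+\frac T{p\lambda_k}\Big).\tag{17}$$

*Case $r=2$.* By (17), $\mathcal M\lesssim pn\sigma\ell\lesssim pn\ell^2$. Also $nT/M^2\le n$. Lemma 4 gives $R_T\lesssim pn^2\ell^2$.

*Case $r=3$.* The choice of $M$ gives $T/(p\Lambda)\lesssim M^2$. Summing (17) over dyadic shells of frequencies gives

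$$\mathcal M\lesssim pn\sum_{j\ge0:\,2^j\le M}2^j\big(1+\log(M/2^j)\big)\lesssim pnM .$$

Both this and the bound $pn^2M\sqrt\ell$ of Lemma 4 are $\lesssim nT/M^2$.

*Case $r\ge4$.* Using only $h_{t,k}\le1/\lambda_k$,

$$\mathcal M\le\frac{T\sqrt{\omega_0}}\Lambda\sum_{k\in\mathcal K}\omega(k)^{3/2}\lesssim\frac{T\cdot nM^{r-3}}{nM^{r-1}}=\frac T{M^2}.$$

The bound $pn^{3/2}M^{r-2}$ of Lemma 4 is at most $nT/M^2$.

In the last two cases, (16) gives $R_T\lesssim nT/M^2$. Substituting $M$ completes the proof. ∎

## B Proofs of the Regret Lower Bounds

For Theorem 2, fix $A\in\mathcal A$ and set all target coordinates outside $A$ to zero. By (2), $H$ then equals its $r$-dimensional counterpart. It is attained by a potential that depends only on $u_A$.

Let the features cycle through the $p$ basis vectors. The benchmark may use a separate potential for each. It suffices to bound the expected regret on a random sequence.

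### B.1 Proof of Theorem 2 for $r\ge3$

Let $\mu$ be uniform on $[-\frac12,\frac12]^r$, and draw $z_{t,A}=2U'_t$ with $U'_t\sim\mu$ independently. For any law $\mu'$ on this cube, (2) gives

$$H(\text{law of }2U')=\tfrac r{12}+\mathbb E|U'|^2-W_2(\mu,\mu')^2,\qquad U'\sim\mu'.$$

Taking $\mu'=\mu$ shows that every forecaster loses at least $r/6$ per round in expectation.

Consider a feature that occurs $m\le2T/p$ times, and let $\mu_m$ be the empirical law of its $U'_t$. The best potential in hindsight has expected total loss $m\big(r/6-\mathbb EW_2(\mu,\mu_m)^2\big)$.

For small $c_r$, any $m$ balls of radius $c_rm^{-1/r}$ cover at most half of the cube. Hence $W_2(\mu,\mu_m)^2\gtrsim m^{-2/r}$. Summing over features gives $\mathbb ER_T\gtrsim T(p/T)^{2/r}$. ∎

### B.2 Proof of Theorem 2 for $r=2$

In this proof, set $m=\lfloor T/p\rfloor$, $N=\lfloor m^{1/24}\rfloor$ and $\varepsilon=N^{-6}/100$. Divide $[-\frac12,\frac12]^2$ into $N^2$ equal squares with centers $a_i$. For $1\le k_1,k_2<N$, let

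$$\chi_k(i)=2\cos\big(\pi k_1(a_{i1}+\tfrac12)\big)\cos\big(\pi k_2(a_{i2}+\tfrac12)\big).$$

These discrete cosines are centered and orthonormal under the uniform law on the grid. For $|\theta_k|\le\varepsilon$, define

$$P_\theta(a_i)=N^{-2}\Big(1+\sum_k\theta_k\chi_k(i)\Big).$$

The sum in this formula has absolute value at most $2\varepsilon N^2$.

Let $K(w)=\int\max_i(\langle u,a_i\rangle-w_i)\,du$. By duality, $H(P_\theta)=\min_w\{K(w)+\langle w,P_\theta\rangle\}$. At a minimizer $w^\theta$, the cell on which index $i$ is maximal has area $P_\theta(a_i)$. For $w^0_i=|a_i|^2/2$, the cells are the squares.

*Step 1: $w^\theta-w^0$ has oscillation at most $N^{-2}/50$.* Sort its entries. Consider a gap $\delta>0$ between consecutive values, and let $I$ be the set of indices below the gap.

The cells of $I$ together contain all squares of $I$. Some square outside $I$ shares a side with a square in $I$. The cells of $I$ also contain a strip of that square of width $\min(\delta N,1/N)$. Therefore

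$$\min(\delta,N^{-2})\le P_\theta(I)-|I|N^{-2}\le2\varepsilon N^2 .$$

So $\delta\le2\varepsilon N^2$. There are fewer than $N^2$ gaps, which proves the claim.

*Step 2: a quadratic lower bound.* Fix $\theta'$, write $w=w^{\theta'}$, and let $f=\sum_kf_k\chi_k$ have oscillation at most $N^{-2}/8$. By Step 1, for both $w$ and $w+f$, a maximizing index $i$ at $u$ satisfies $|u-a_i|\le1/N$.

Put $l_i(u)=\langle u,a_i\rangle-w_i$. Where the maximizer changes from $i$ to $j$, the integrand of $K(w+f)-K(w)+\langle f,P_{\theta'}\rangle$ equals $f(i)-f(j)-(l_i-l_j)$, and $l_i\ge l_j$. Where it does not change, the integrand is zero.

Integrate the positive part of this expression over $\{l_i\ge l_j\}\cap\{|u-a_i|\le1/N\}$. Since $|\nabla(l_i-l_j)|\ge1/N$, the result is at most $(f(i)-f(j))^2$. Thus

$$K(w+f)-K(w)+\langle f,P_{\theta'}\rangle\le\sum_{|a_i-a_j|\le2/N}(f(i)-f(j))^2\le C\sum_k|k|^2f_k^2$$

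for an absolute constant $C\ge1$. For the last inequality, join each pair by at most two grid edges, and use that the $\chi_k$ diagonalize the grid Laplacian.

Now use $H(P_\theta)\le K(w+f)+\langle w+f,P_\theta\rangle$ with $f_k=(\theta'_k-\theta_k)/(2C|k|^2)$. This $f$ has oscillation at most $2\varepsilon N^2$, so it is admissible. We obtain

$$K(w^{\theta'})+\langle w^{\theta'},P_\theta\rangle-H(P_\theta)\ge\sum_k\frac{(\theta'_k-\theta_k)^2}{4C|k|^2}.\tag{18}$$

*Step 3: the prior.* Independently for each feature and each $k$, draw $\theta_k$ from the density $\varepsilon^{-1}\cos^2(\pi s/(2\varepsilon))$ on $[-\varepsilon,\varepsilon]$. Then draw the targets of that feature i.i.d. from $P_\theta$.

After $t$ observations of a feature, let $\theta'$ be the posterior mean. The predictive law is $P_{\theta'}$, so any forecast has conditional expected loss at least $H(P_{\theta'})$. This equals the conditional expectation of the first two terms in (18). The potential of $P_\theta$, which the benchmark may use, has expected loss $H(P_\theta)$.

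The van Trees inequality bounds the Bayes squared error below by the reciprocal of the sum of the data and prior Fisher informations (Gill and Levit, 1995). For $\theta_k$, these are at most $2t$ and $\pi^2/\varepsilon^2$, respectively. Hence

$$\mathbb ER_T\ge\frac p{4C}\sum_k\frac1{|k|^2}\sum_{t=0}^{m-1}\frac1{2t+\pi^2\varepsilon^{-2}} .$$

The first sum is $\gtrsim\log N$. Since $\varepsilon^{-2}\le10^4\sqrt m$, the second is $\gtrsim\log m$ for $m\ge m_0$. Thus $\mathbb ER_T\gtrsim p\log^2m$. ∎

### B.3 Proof of Theorem 3

Let $x=(1,s)$, where $s=0$ with probability $0.8$ and $s=\pm1$ with probability $0.1$ each. Only the first target coordinate is nonzero. It equals $0$ when $s=0$. Otherwise, it equals $s$ with probability $\frac12+\kappa\varepsilon$ and $-s$ with the remaining probability. Here $\kappa$ is a uniform random sign, drawn once, and $\varepsilon=1/(4\sqrt T)$.

The risk of $b$ has the form $\mathcal R_0(b)+\kappa\varepsilon\Gamma(b)$. We have $|\Gamma|\le0.2$, because $L$ is $\frac12$-Lipschitz in each target coordinate.

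We first minimize $\mathcal R_0$. Averaging $b$ over the other level coordinates does not increase its loss. So it suffices to consider scalar quantile functions $a(\alpha)+s\beta(\alpha)$ with values in $[-1,1]$. For these,

$$\mathcal R_0=\text{const}+\int_0^1\big[0.8\,\rho_\alpha(-a(\alpha))+0.2(\tfrac12-\alpha)a(\alpha)\big]d\alpha .$$

The integrand is minimized by $a=-1,0,1$ on $(0,0.1)$, $(0.1,0.9)$, $(0.9,1)$, respectively. Take $\beta=\pm1$ on the middle interval and $\beta=0$ elsewhere. This gives two non-crossing minimizers $b_\pm$ of $\mathcal R_0$. In one dimension, $L(\varphi,1)-L(\varphi,-1)=-\int q$, so $\Gamma(b_\pm)=\mp0.16$.

The Kullback–Leibler divergence between the two laws of one observation is at most $2\varepsilon^2$. By Pinsker's inequality, the two laws of the sample are within total variation $\frac14$. Therefore $\mathbb E[\kappa\Gamma(b_t)]\ge-0.05$. Comparing with $b_\kappa$ gives

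$$\mathbb ER_T\ge T\varepsilon(0.16-0.05)\ge\sqrt T/40 .$$

One of the two values of $\kappa$ attains this bound. ∎

## C Proofs of Generalization Errors

### C.1 Proof of Lemma 1

For a continuous function $\psi$ on $\mathcal Z$, let $K(\psi)=\int_\Omega\max_{z\in\mathcal Z}(\langle u,z\rangle-\psi(z))\,du$. By (2), $H(P)\le K(\psi)+\mathbb E_P\psi$ for every such $\psi$.

Take $\psi=L(\varphi,\cdot)$. Then $K(\psi)=0$, and for almost every $u$ the unique maximizer is $\nabla\varphi(u)$. For a $1$-Lipschitz function $f$, the derivative of $s\mapsto K(\psi+sf)$ at zero is therefore $-\mathbb E_{P'}f$.

To control the second derivative, replace the maximum by

$$\varphi_{\varepsilon,s}(u)=\varepsilon\log\int_{\mathcal Z}\exp\big((\langle u,z\rangle-\psi(z)-sf(z))/\varepsilon\big)\,dz .$$

Under the associated Gibbs law on $\mathcal Z$,

$$\partial_s^2\varphi_{\varepsilon,s}=\operatorname{Var}(f)/\varepsilon\le\operatorname{tr}\operatorname{Cov}(z)/\varepsilon=\Delta_u\varphi_{\varepsilon,s}.$$

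Since $\nabla_u\varphi_{\varepsilon,s}\in\mathcal Z$, the integral of the right side over $\Omega$ is at most $2d$. Letting $\varepsilon\to0$ shows that $K(\psi+sf)-ds^2$ is concave in $s$. Hence $K(\psi+sf)\le-s\,\mathbb E_{P'}f+ds^2$, and

$$\mathbb E_P\psi-H(P)\ge s(\mathbb E_{P'}f-\mathbb E_Pf)-ds^2 .$$

Maximizing over $f$ and $s$ gives $W_1(P,P')^2/(4d)$. ∎

### C.2 Proof of Corollary 1

(a) An average of convex potentials is convex. By convexity of $L$ and the i.i.d. assumption,

$$\mathbb EL(\bar\varphi_X,Z)\le\frac1m\sum_{t=1}^m\mathbb EL(\hat\varphi_t,z_t).$$

By Theorem 1, the right side is at most $\mathbb EL(X^\top b,Z)+\bar R_m/m$ for every $b\in\mathcal B$.

(b) Given $x_t$ and the past, the expectation of $L(\hat\varphi_t,z_t)-L(x_t^\top b^*,z_t)$ is $\mathbb E_{P_t}L(\hat\varphi_t,Z)-H(P_t)$. By Lemma 1, this is at least $W_1(P_t,\hat P_t)^2/(4dD)$. Sum over $t$ and apply Theorem 1. ∎
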